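# Kernel Regression for $\tilde\rho$-mixing Observations Need Not Be Uniform over Vapnik–Chervonenkis Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent data, the uniform convergence of the Nadaraya–Watson estimate extends from one response to any countable Vapnik–Chervonenkis (VC) class of responses. We show that this extension fails under $\tilde\rho$-mixing, whatever positive bounds are imposed on the mixing coefficients. For every $n$ and $\varepsilon>0$ we construct a finite class of VC dimension at most 2, and $n$ identically distributed variables with $\tilde\rho(1)\le\varepsilon$, such that some member of the class contains the whole sample although every member has probability at most $\varepsilon$.

For identically distributed observations, under smoothness and bandwidth conditions, almost sure convergence over growing compact sets is uniform over every countable class of dimension 1. For one countable class of dimension 2 the error can tend to 1, and every estimator has worst-case risk at least $1/2$. For strictly stationary observations we obtain inconsistency over finite classes of dimension $O(\log n)$ and over an uncountable Borel partition. For each $\beta\in(0,1]$ we also obtain a stationary example with error at least $n^{-\beta}/4$ over a countable class with polynomial covering numbers.

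**Keywords:** Kernel Estimate, Regression, $\tilde\rho$-mixing, VC Class, Lower Bound.

**Mathematics Subject Classifications:** 62G08, 60F15, 60G10, 05C48.

## 1. Introduction

Let $(X_t,Z_t)_{t\ge1}$ be identically distributed pairs, where $X_t\in\mathbb R^d$ has density $f$ and $Z_t$ lies in a measurable space. A bounded function $\varphi$ defines a response $Y_t=\varphi(Z_t)$. Its regression function is $r_\varphi(x)=E(\varphi(Z_1)\mid X_1=x)$, and the Nadaraya–Watson estimate is

$$r_{n,\varphi}(x)=\sum_{t=1}^n\varphi(Z_t)K\Big(\frac{x-X_t}{h_n}\Big)\Big/\sum_{t=1}^nK\Big(\frac{x-X_t}{h_n}\Big).$$

We identify sets with their indicators. For a class $\mathcal C$ and radii $c_n\to\infty$ we study

$$D_n(\mathcal C)=\sup_{C\in\mathcal C}\ \sup_{\|x\|\le c_n}|r_{n,C}(x)-r_C(x)|.$$

This is the error made in estimating the conditional law of $Z_1$ on the sets of $\mathcal C$.

Arfi (2011) treats a single response under $\tilde\rho$-mixing, using moment bounds and a covering in the supremum norm. For independent data a combinatorial condition can replace such coverings. On compact sets, Einmahl and Mason (2005) bound the stochastic error by $O((\log n/nh_n^d)^{1/2})$, uniformly over bounded countable classes of VC type.

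Much of the VC theory survives dependence. Yu (1994) and Arcones and Yu (1994) give rates and central limit theorems under absolute regularity. Adams and Nobel (2010) prove the uniform law of large numbers, without a rate, for countable VC classes and all stationary ergodic sequences. Dobrushin's condition, which like $\tilde\rho$-mixing only asks that one coefficient be below 1, is treated by Dagan *et al.* (2019) and in the preprint [20]. Moreover, $\tilde\rho$-mixing sums satisfy the Rosenthal inequalities of independent sums. One might therefore expect Arfi's conclusion to hold uniformly over countable VC classes.

Our purpose is to show that, for identically distributed observations, it does so in dimension 1 and fails in dimension 2. We know of no earlier example in which bounded VC dimension and arbitrarily small $\tilde\rho$ coefficients give no bound on the required sample size. Under strict stationarity we disprove the Einmahl–Mason rate for countable classes of VC type. We do not settle the stationary case for a fixed countable VC class of *sets*.

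The samples are drawn from random cliques in graphs without short induced cycles. Passing repeatedly to a right-angled Coxeter group, turning its cubes into cliques and taking a finite quotient is an idea of Osajda (2013). Related finite structures are due to Januszkiewicz and Świątkowski (2003) and Otto (2012). Small maximal correlation between disjoint parts of a random simplex is known in high-dimensional expansion as expansion of swap walks (Dikstein and Dinur, 2019). What we add is a choice of finite quotients that keeps all these correlations small, and a way of extracting a class of dimension 2.

## 2. Preliminaries and Assumptions

Write $\rho(\mathcal A,\mathcal B)$ for the maximal correlation between two $\sigma$-algebras. For a finite or infinite sequence $(\xi_t)$ put

$$\tilde\rho(k)=\sup\rho\big(\sigma(\xi_t,t\in S),\ \sigma(\xi_t,t\in T)\big),$$

over finite sets $S,T$ at distance at least $k$. An empty supremum is $0$.

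**Definition 2.1.** The sequence is *$\tilde\rho$-mixing* when $\tilde\rho(k)<1$ for some $k$.

**Definition 2.2.** The *dimension* of a class of sets is the largest size of a set all of whose subsets are traces of members of the class. A class of $[0,1]$-valued functions is *of VC type* when its $L_1(Q)$ covering numbers at radius $\epsilon$ are bounded by a polynomial in $1/\epsilon$, uniformly over probabilities $Q$.

The assumptions are as follows.

**A1** The pairs $(X_t,Z_t)$ are identically distributed and $\tilde\rho$-mixing.

**A2** The density $f$ is bounded and Lipschitz, $c_n\to\infty$, and $\gamma_n=\inf_{\|x\|\le c_n}f(x)>0$.

**A3** The functions $r_C$, $C\in\mathcal C$, are Lipschitz with a common constant.

**A4** The kernel is strictly positive, bounded and Lipschitz, with $\int K=1$ and $\int\|u\|K(u)du<\infty$.

**A5** For some $\eta>0$, $\ \gamma_n^{-1}\big(h_n+n^\eta(nh_n^d)^{-1/2}\big)\to0$.

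Throughout, $(\varepsilon_k)_{k\ge1}$ is an arbitrary nonincreasing sequence in $(0,1)$. The letter $A$ denotes constants. We use the following published results.

**F1** (Csáki–Fischer; see Bradley, 2005, Theorem 5.1.) If the $\sigma$-algebras $\mathcal A_i\vee\mathcal B_i$, $i\ge1$, are independent, then $\rho(\bigvee\mathcal A_i,\bigvee\mathcal B_i)=\sup_i\rho(\mathcal A_i,\mathcal B_i)$.

**F2** (Utev and Peligrad, 2003.) For centered variables with $\tilde\rho(k)\le r<1$ and $p\ge2$,
$$E\Big|\sum\xi_t\Big|^p\le A(p,k,r)\Big\{\sum E|\xi_t|^p+\Big(\sum E\xi_t^2\Big)^{p/2}\Big\}.$$

**F3** (Tropp, 2012, Theorem 1.3.) If $B_1,\dots,B_N$ are independent centered symmetric $D\times D$ matrices of norm at most 1, then $P(\lambda_{\max}(\sum B_i)\ge uN)\le De^{-u^2N/8}$.

**F4** (Gavril, 1974.) A finite graph is *chordal* if it has no induced cycle of length at least 4. This holds exactly when it is the intersection graph of subtrees of a tree. A chordal graph has a *clique tree*: a tree on its maximal cliques in which the cliques containing any given vertex form a subtree.

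**F5** (Serre, 1980, §I.4.4.) Let $W$ be the amalgamated product of groups $W_\sigma$ along a tree. Then the cosets $wW_\sigma$ are the nodes of a tree, in which $wW_\sigma$ is joined to $wW_\tau$ whenever $\sigma$ is joined to $\tau$.

**F6** (Sauer's lemma and Haussler, 1995.) A class of dimension at most 2 has at most $k^2$ traces on $k\ge2$ points. Its $L_1(Q)$ covering numbers are at most $A\epsilon^{-2}$ for $0<\epsilon\le1$, with $A$ absolute.

## 3. Main Results

**Theorem 3.1.** *For every $n\ge1$ and $\varepsilon>0$ there are a finite set $V$, a class $\mathcal C\ni\emptyset$ of subsets of $V$ of dimension at most 2, and a random probability $\nu$ on $V$, such that:*

*(i) $|C|\le\varepsilon|V|$ for all $C\in\mathcal C$;*

*(ii) $E\nu$ is uniform on $V$, and every realization of $\nu$ is carried by a member of $\mathcal C$;*

*(iii) if $\xi_1,\dots,\xi_n$ are conditionally independent with law $\nu$, then their unconditional joint law satisfies $\tilde\rho(1)\le\varepsilon$.*

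Thus the uniform deviation of the empirical measure is at least $1-\varepsilon$. For an independent sample its mean would be $O(n^{-1/2})$.

**Theorem 3.2.** *(a) Under A1 to A5, if $\mathcal C$ is countable and has dimension at most 1, then $D_n(\mathcal C)\to0$ a.s.*

*There is a countable class $\mathcal C$ of dimension 2 with the following two properties.*

*(b) For any $f,c_n,K,h_n$ satisfying A2, A4 and A5, there is a sequence satisfying A1 and A3, with independent $X_t$ and $\tilde\rho(k)\le\varepsilon_k$ for all $k$, such that*
$$D_n(\mathcal C)\to1\quad a.s.$$

*(c) Let $n\ge1$ and $\delta>0$, and let $(\hat r_C)_{C\in\mathcal C}$ be any estimator based on $n$ observations. There is a sequence satisfying A1, with $\tilde\rho(k)\le\varepsilon_k$ for all $k$ and every $r_C$ constant, such that*
$$E\sup_{C\in\mathcal C}|\hat r_C-r_C|\ge1/2-\delta.$$

The value $1/2$ in (c) is attained by $\hat r_C\equiv1/2$. The sequences in (b) and (c) need not be stationary. The next one is.

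**Theorem 3.3.** *For any density $f$ there is a strictly stationary sequence $(X_t,Z_t)$ with $\tilde\rho(k)\le\varepsilon_k$ for all $k$, where the $X_t$ are i.i.d. with density $f$ and independent of $(Z_t)$, and $Z_t$ lies in a compact metric space, with the following properties. Each bound holds a.s. for all $n\ge2$, all $x$, all strictly positive kernels and all bandwidths.*

*(a) There are finite classes $\mathcal D_n$ of dimension at most $\max\{16,4\log_2(2n)\}$ such that*
$$\max_{C\in\mathcal D_n}|r_{n,C}(x)-r_C(x)|\ge1-1/n.$$

*(b) For every $\beta\in(0,1]$ there is a countable class $\Phi$ of VC type such that*
$$\sup_{\varphi\in\Phi}|r_{n,\varphi}(x)-r_\varphi(x)|\ge n^{-\beta}/4.$$

*(c) There is a Borel equivalence relation whose equivalence classes form a class $\mathcal E$, of dimension 1, such that*
$$\sup_{C\in\mathcal E}|r_{n,C}(x)-r_C(x)|=1.$$

The proof applies equally to unweighted averages. For $\beta<1/2$, part (b) therefore also disproves the uniform central limit theorem for classes of VC type under $\tilde\rho$-mixing. Part (c) shows that countability is needed in Theorem 3.2(a). Since $\alpha(k)\le\tilde\rho(k)/4$, these examples are also strongly mixing at any prescribed rate.

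## 4. Preliminary Results

Let $G$ be a finite simple graph with vertex set $V$ and maximal degree $\Delta$. Call $G$ *$k$-chordal* if every set of at most $k$ vertices induces a chordal graph. Call a sequence of graphs *sparse* if $|V|\to\infty$ and $\Delta+1=|V|^{o(1)}$.

Suppose that $G$ is properly colored with $q$ linearly ordered colors. Write $u\preceq v$ if some path from $u$ to $v$, possibly of length zero, has increasing colors. This is a partial order, and every clique is totally ordered by it. Put $C_v=\{u:u\preceq v\}$.

**Lemma 4.1.** *If $G$ is $6q$-chordal, then $\{\emptyset\}\cup\{C_v:v\in V\}$ has dimension at most 2.*

Now let $q$ be a power of 2. Let $W=W(G)$ be the group generated by copies $W_v$, $v\in V$, of the additive group of the field $\mathbb F_q$, subject only to the relations that $W_u$ and $W_v$ commute when $u$ and $v$ are adjacent. The *length* of an element is the least number of factors from the groups $W_v$ needed to write it.

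For $B\subset V$, let $W_B$ be the subgroup generated by the $W_v$ with $v\in B$. Sending the other generators to 1 gives a retraction onto $W_B$ and identifies $W_B$ with the group of the graph induced on $B$. For a clique $\sigma$ we have $W_\sigma\cong\mathbb F_q^\sigma$. Put
$$\Sigma=\bigcup_{\sigma\text{ a clique}}W_\sigma.$$

**Lemma 4.2.** *Suppose that $B$ induces a chordal graph. Join distinct $w,w'\in W_B$ when $w^{-1}w'\in\Sigma$. Then every finite subset of $W_B$ induces a chordal graph, and every finite clique lies in a coset of $W_\sigma$ for some clique $\sigma$.*

**Lemma 4.3.** *Fix $q$ and integers $\omega,L\ge1$. Let $G$ run through a sparse sequence, and let $\kappa:V\to\mathbb F_q$ have fibers of equal size. There is a fixed finite set $U$, with $|U|\ge2$, such that for large $|V|$ the group $W$ acts on the right on*
$$\Omega=\mathbb F_q^{\omega+1}\times U^M,\qquad M=\lceil|V|^{1/2}\rceil,$$
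*with the following properties.*

*(a) An element $s\in W_v$ translates the first factor by $s(1,\kappa(v),\dots,\kappa(v)^\omega)$.*

*(b) No element $w\ne1$ of length at most $L$ has a fixed point.*

*(c) Let $P_v$ be the orthogonal projection onto the $W_v$-invariant functions in $L_2(\Omega)$, for the uniform probability. For every $\psi$ of mean zero,*
$$\frac1{|V|}\sum_v\|P_v\psi\|^2\le\frac{4\omega}{q}\|\psi\|^2.$$

Given a power of two $q_1\ge4$, put $\omega_1=1$ and
$$\omega_{j+1}=q_j^{\omega_j},\qquad q_{j+1}=q_j^{\omega_j+1}.$$
Since $\omega_{j+1}/q_{j+1}=1/q_j$ and $q_{j+1}\ge q_j^2$,
$$\sum_{j\ge1}2(\omega_j/q_j)^{1/2}\le6q_1^{-1/2}.\tag{4.1}$$

**Lemma 4.4.** *For all $j,k\ge1$ there is a sparse sequence of graphs, each with a random chain of cliques $\sigma_1\subset\dots\subset\sigma_j$, such that:*

*(i) the graph is $k$-chordal and its cliques have at most $\omega_j$ vertices;*

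*(ii) it has a proper coloring with $q_j$ color classes of equal size;*

*(iii) $|\sigma_1|=1$, and for each $i$ a uniformly chosen point of $\sigma_i$ is uniform on $V$;*

*(iv) the vector $(\sigma_1,\dots,\sigma_j)$ satisfies $\tilde\rho(1)\le\sum_{i<j}2(\omega_i/q_i)^{1/2}$.*

The number of colors does not depend on $k$. This is what allows Lemma 4.1 to be applied.

The last lemma is a form of the known tree structure of classes of dimension 1 (see Ben-David, 2015).

**Lemma 4.5.** *Let $\mathcal C$ be finite and of dimension at most 1. There are five finite families of measurable sets, each totally ordered by inclusion, such that every $1_C$, $C\in\mathcal C$, is a signed sum of five indicators, one from each family.*

## 5. Proofs

**Proof of Lemma 4.1.**

If $\{u_1,u_2,u_3\}$ is shattered, there are $v_1,v_2,v_3$ such that $u_a\preceq v_b$ exactly when $a\ne b$. Choose an increasing path for each of these six relations. The paths contain at most $6q$ vertices, so the graph induced on their union has a clique tree. Choose nodes $\tau_a\ni u_a$ of this tree. Let $\tau$ be their median, that is, the node lying on the tree path between each two of them.

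Let $\{a,b,c\}=\{1,2,3\}$. The paths from $u_a$ and $u_b$ to $v_c$ form a connected set. The maximal cliques meeting this set therefore form a subtree. It contains $\tau_a$ and $\tau_b$, and hence $\tau$. So one of the two paths contains a vertex $z_c\in\tau$. This vertex satisfies $z_c\preceq v_c$, and either $u_a\preceq z_c$ or $u_b\preceq z_c$.

The vertices $z_1,z_2,z_3$ lie in a clique, so one of them, say $z_c$, is least. Choose $a$ with $u_a\preceq z_c$. Then
$$u_a\preceq z_c\preceq z_a\preceq v_a,$$
a contradiction. ∎

**Proof of Lemma 4.2.**

Take a clique tree of $B$, and amalgamate the groups $W_\sigma$ along the subgroups $W_{\sigma\cap\tau}$ attached to its edges. The cliques containing a vertex $v$ form a subtree, so all copies of $W_v$ are identified. The remaining relations say that $W_u$ and $W_v$ commute when $u$ and $v$ lie in a common clique. The amalgamated product is therefore $W_B$.

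In the tree given by F5, the cosets containing $w$ form a finite subtree $T_w$, which is a copy of the clique tree. By the retraction onto $W_B$, the set $\Sigma\cap W_B$ is the union of the $W_\sigma$ over the maximal cliques of $B$. Hence distinct $w,w'$ are joined exactly when $T_w$ meets $T_{w'}$.

Chordality follows from F4. Finitely many pairwise intersecting subtrees of a tree have a common node, which proves the assertion about cliques. ∎

**Proof of Lemma 4.3.**

*Step 1: the set $U$.* For a graph $\Theta$ on $\{1,\dots,L\}$, the group $W(\Theta)$ is a right-angled Coxeter group, because the additive group of $\mathbb F_q$ is a product of groups of order 2. Its geometric representation is faithful (Humphreys, 1990, §§5.3–5.4). In the right-angled case the generators act by $e_j\mapsto e_j-2b_{ij}e_i$ with $b_{ij}\in\{1,0,-1\}$. These are integer matrices congruent to the identity modulo 2.

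Reduction modulo a large power of 2 thus gives a finite 2-group in which all nontrivial elements of length at most $L$ remain nontrivial. Let $U$ be a nonzero finite $\mathbb F_q$-vector space whose cardinality is divisible by the orders of these finitely many groups. Let each of them act freely on the set $U$.

*Step 2: the action.* Put $\delta=1/(2qL^2(\Delta+1))$. For each $i\le M$, independently, choose a uniform random graph $\Theta_i$ on $\{1,\dots,L\}$. Independently label each $v\in V$, giving it each of the labels $1,\dots,L$ with probability $\delta$, and no label otherwise.

Call $v$ *free at $i$* if neither $v$ nor any neighbor of $v$ is labeled. Call it *active at $i$* if it is labeled and the label of every labeled neighbor is adjacent to its own in $\Theta_i$. Given vectors $a_{v,i}\in U$, let $W_v$ act on the $i$th copy of $U$ as follows:

- if $v$ is active with label $l$, it acts as the subgroup $W_l$ of $W(\Theta_i)$;
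- if $v$ is free, $s\in W_v$ acts as translation by $sa_{v,i}$;
- otherwise it acts trivially.

Adjacent active vertices act by commuting permutations, and so do any two free vertices. An active vertex has no free neighbor. We have therefore defined an action of $W$ on each copy of $U$. On the first factor of $\Omega$ we use the translations in (a).

*Step 3: choice of the labels.* Fix $B=\{v_1,\dots,v_L\}\subset V$. Consider the event that, at coordinate $i$, each $v_l$ has label $l$, no neighbor of $B$ outside $B$ is labeled, and $\Theta_i$ is the graph induced on $B$ with this numbering. Its probability is at least
$$2^{-L^2}\delta^L(1-L^2\Delta\delta)\ge2^{-L^2-1}\delta^L=|V|^{-o(1)}.$$
On this event, no nontrivial element of $W_B$ of length at most $L$ fixes a point of the $i$th factor.

The probability that the event fails for every $i$ is at most $\exp(-|V|^{1/2-o(1)})$. There are at most $|V|^L$ sets $B$, and every element of length at most $L$ lies in one of the groups $W_B$. So with probability tending to 1, property (b) holds for all choices of the $a_{v,i}$.

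The number of labeled vertices at a coordinate is binomial with mean $L\delta|V|=|V|^{1-o(1)}$. By Chernoff's bound, with probability tending to 1 it is at most $2L\delta|V|$ at every coordinate. In that case the proportion of vertices that are not free at $i$ is at most
$$2L\delta(\Delta+1)\le1/q.$$
Fix labels and graphs for which both conclusions hold.

*Step 4: choice of the translations.* Take the $a_{v,i}$ independent and uniform on $U$. Then the projections $P_v$ are independent. Each is the average of the $q$ operators given by the elements of $W_v$. Put $\bar P=|V|^{-1}\sum_vP_v$ and $\theta=\omega/q$.

For $I\subset\{1,\dots,M\}$, let $H_I$ consist of the functions that have mean zero in the $i$th $U$-coordinate for each $i\in I$ and do not depend on the other $U$-coordinates. These spaces form an orthogonal decomposition of $L_2(\Omega)$. They are invariant because the action is coordinatewise.

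Suppose that $i\in I$ and that $v$ is free at $i$. For $s\ne0$ the vector $sa_{v,i}$ is uniform, so the operator given by $s\in W_v$ has expectation zero on $H_I$. Thus $EP_v$ is $1/q$ times the identity on $H_I$. By Step 3, $E\bar P\le2/q$ on $H_I$ for every $I\ne\emptyset$.

The mean zero part of $H_\emptyset$ is spanned by the characters $y\mapsto(-1)^{\operatorname{tr}(b\cdot y)}$, where $0\ne b\in\mathbb F_q^{\omega+1}$ and $\operatorname{tr}$ is the trace to $\mathbb F_2$. The projection $P_v$ fixes such a character if $\sum_{l=0}^\omega b_l\kappa(v)^l=0$, and annihilates it otherwise. This polynomial has at most $\omega$ roots, so $\bar P\le\theta$ on this space.

Altogether $E\bar P\le2\theta$ on the functions of mean zero. By F3,
$$P\big(\lambda_{\max}(\bar P-E\bar P)\ge2\theta\big)\le|\Omega|e^{-\theta^2|V|/2}\to0,$$
since $\log|\Omega|=O(|V|^{1/2})$. Some choice of the $a_{v,i}$ therefore gives $\bar P\le4\theta$ on the functions of mean zero, which is (c). ∎

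**Proof of Lemma 4.4.**

We use induction on $j$, for all $k$ at once. For $j=1$, take graphs without edges, with $|V|$ a multiple of $q_1$, and let $\sigma_1$ consist of a uniform vertex.

Assume the result for $j$, and write $q=q_j$ and $\omega=\omega_j$. To prove it for $(j+1,k)$ we may suppose that $k>q^\omega$. Take the sequence of graphs $G$ supplied for $(j,k\omega)$, with colorings $\kappa:V\to\mathbb F_q$. Apply Lemma 4.3 with $L=2k\omega$. Define a graph $G'$ on $\Omega$ by joining $y$ to $ys$ for all $s\in\Sigma\setminus\{1\}$.

The degree of $G'$ is at most $|\Sigma|\le(q|V|)^\omega$, whereas $|\Omega|\ge2^{\sqrt{|V|}}$. Hence the new sequence is sparse.

*Property (i).* Consider a connected set of at most $k$ vertices of $G'$. Choose a spanning tree with root $y_0$, and represent each tree edge by an element of some $W_\sigma$. The union $B$ of these cliques has at most $k\omega$ vertices, so it induces a chordal graph. Multiplying along the tree writes each vertex of the set as $y=y_0w_y$, where $w_y\in W_B$ has length at most $(k-1)\omega$.

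If $y'=ys$ with $s\in\Sigma$, then $w_ysw_{y'}^{-1}$ fixes $y_0$ and has length at most $L$. By Lemma 4.3(b), $w_y^{-1}w_{y'}=s$. Conversely, $w_y^{-1}w_{y'}\in\Sigma$ implies that $y$ and $y'$ are equal or adjacent.

Thus $y\mapsto w_y$ is an isomorphism onto an induced subgraph of the graph in Lemma 4.2. Cycles and cliques are connected. So $G'$ is $k$-chordal, and it has no clique of size $q^\omega+1\le k$.

*Property (ii).* Color $y$ by its first coordinate in $\mathbb F_q^{\omega+1}$. The $q_{j+1}$ classes have equal size. An element $(s_v)_{v\in\sigma}$ of $W_\sigma$ adds
$$\sum_{v\in\sigma}s_v(1,\kappa(v),\dots,\kappa(v)^\omega)$$
to the color. The values $\kappa(v)$, $v\in\sigma$, are distinct and at most $\omega$ in number. By the Vandermonde determinant, the sum vanishes only for the identity element. The coloring is therefore proper.

*Property (iii).* Let $y$ be uniform on $\Omega$ and independent of $\sigma=(\sigma_1,\dots,\sigma_j)$. The new chain, indexed from 0, is
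$$\tau_0=\{y\},\qquad\tau_i=yW_{\sigma_i}\quad(1\le i\le j).$$
These are nested cliques. A uniform point of $\tau_i$ has the form $yw$, with $w$ uniform in $W_{\sigma_i}$ and independent of $y$. It is therefore uniform on $\Omega$.

*Property (iv).* Let $\rho$ be the coefficient $\tilde\rho(1)$ of $\sigma$. Let $\phi$ and $\psi$ be centered functions of norm 1 of $(\tau_i)_{i\in S}$ and $(\tau_i)_{i\in T}$, where $S\cap T=\emptyset$. We may suppose that $0\notin T$. Regard them as functions of $(\sigma,y)$, and let $\bar\phi(y)$ and $\bar\psi(y)$ be their means over $\sigma$.

For fixed $y$, the two functions depend on disjoint parts of $\sigma$. Conditioning on $y$ and using the Cauchy–Schwarz inequality gives
$$|E\phi\psi|\le\rho+|\langle\bar\phi,\bar\psi\rangle|\le\rho+\|\bar\psi\|.$$

Write $\sigma_1=\{v\}$, so that $v$ is uniform on $V$. For $i\ge1$ we have $W_v\subset W_{\sigma_i}$. Since $0\notin T$, the function $\psi(\sigma,\cdot)$ is $W_v$-invariant. As $\bar\psi$ has mean zero, Lemma 4.3(c) gives
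$$\|\bar\psi\|^2=E\langle\psi(\sigma,\cdot),\bar\psi\rangle=E\langle\psi(\sigma,\cdot),P_v\bar\psi\rangle\le\big(E\|P_v\bar\psi\|^2\big)^{1/2}\le2(\omega/q)^{1/2}\|\bar\psi\|.$$
Hence $|E\phi\psi|\le\rho+2(\omega/q)^{1/2}$, which completes the induction. ∎

**Proof of Lemma 4.5.**

Fix $C_0\in\mathcal C$. The class $\mathcal B=\{C\triangle C_0:C\in\mathcal C\}$ contains $\emptyset$ and has dimension at most 1. For a point $z$, put $\mathcal B_z=\{B\in\mathcal B:z\in B\}$. Any two of these families are nested or disjoint, since otherwise two points would be shattered.

We can therefore number the members of $\mathcal B$ as $B_1,B_2,\dots$ so that each nonempty $\mathcal B_z$ corresponds to an interval $[a(z),b(z)]$ of indices. Put $a(z)=b(z)=\infty$ when $\mathcal B_z$ is empty. Then $1_{B_i}=1_{\{a\le i\}}-1_{\{b<i\}}$. For $C=B_i\triangle C_0$,
$$1_C=1_{C_0}+(1_{C_0^c}-1_{C_0})(1_{\{a\le i\}}-1_{\{b<i\}}).$$
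Expanding the product gives the five families. ∎

**Proof of Theorem 3.1.**

Choose $q_1$ with $6q_1^{-1/2}\le\varepsilon/2$, and an integer $N\ge2n^2/\varepsilon$. Apply Lemma 4.4 with $j=N$ and $k=6q_N$. By sparseness we can select a graph with
$$(\Delta+1)^{q_N+n}\le\varepsilon|V|.\tag{5.1}$$
Let $\mathcal C$ be the class of Lemma 4.1. Increasing paths have at most $q_N$ vertices, so (5.1) gives (i).

Let $\nu$ be the average of the uniform distributions on $\sigma_1,\dots,\sigma_N$. Its mean is uniform. It is carried by the clique $\sigma_N$, which lies in $C_v$ for its greatest vertex $v$. This proves (ii).

To generate the sample, take independent uniform indices $I_1,\dots,I_n$ in $\{1,\dots,N\}$, independent of $\sigma$. Then choose the points $\xi_t\in\sigma_{I_t}$ uniformly and independently.

Let $\phi$ and $\psi$ be centered functions, of norm at most 1, of disjoint subsamples $\xi_S$ and $\xi_T$. Replacing them by their conditional means given $(\sigma,I)$ preserves $E\phi\psi$ and does not increase their norms. After this replacement $\phi$ depends only on $(I_t,\sigma_{I_t})_{t\in S}$, and similarly for $\psi$.

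The variables $E(\phi\mid I)$ and $E(\psi\mid I)$ are independent and centered. Subtracting them gives functions $\phi_0,\psi_0$, of norm at most 1, with $E\phi_0\psi_0=E\phi\psi$.

Let $F$ be the event that $I_s=I_t$ for some $s\in S$ and $t\in T$. Conditioning on $I$ and using Lemma 4.4(iv) and (4.1), we get
$$|E\phi_0\psi_01_{F^c}|\le\varepsilon/2.$$
Also $P(F\mid\sigma,I_S)\le n^2/N$, so $E\phi_0^21_F\le n^2/N$. The same bound holds for $\psi_0$. Hence $|E\phi_0\psi_01_F|\le n^2/N\le\varepsilon/2$, which proves (iii). ∎

**Proof of Theorem 3.2.**

*Part (a).* This is a bracketing argument. Put
$$g_{n,B}(x)=\frac1{nh_n^d}\sum_{t=1}^n1_B(Z_t)K\Big(\frac{x-X_t}{h_n}\Big),\qquad b_n=(nh_n^d)^{-1/2},$$
and write $f_n$ for $g_{n,B}$ when $B$ is the whole space. For large $n$, A5 gives $1/n\le h_n^d\le1$ and $\gamma_n\ge1/n$. Since $\gamma_nc_n^d\le A$, we also have $c_n\le An$.

By F2, A2 and A4, $\|g_{n,B}(x)-Eg_{n,B}(x)\|_p\le A_pb_n$ for every $p\ge2$, uniformly in $B$ and $x$.

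Fix $x$ and a finite totally ordered family of sets. Group its members $B$ according to the interval $[i/n,(i+1)/n)$ that contains $Eg_{n,B}(x)$. There are at most $An$ groups. By monotonicity, the deviation of any member is at most $1/n$ plus the larger of the deviations of the smallest and largest members of its group. Lemma 4.5 then gives
$$\Big\|\sup_{C\in\mathcal C}|g_{n,C}(x)-Eg_{n,C}(x)|\Big\|_p\le A_pn^{1/p}b_n$$
for finite $\mathcal C$. Monotone convergence extends this to countable $\mathcal C$.

All the functions $g_{n,B}$ are Lipschitz with constant $Ah_n^{-d-1}\le An^2$. Cover the ball of radius $c_n$ by $O(n^{4d})$ balls of radius $n^{-3}$. The probability that the supremum above exceeds $n^\eta b_n$ at some center is $O(n^{4d+1-p\eta})$. This is summable for large $p$.

The functions $r_Cf$ have a common Lipschitz constant, so the bias is at most $Ah_n$. The Borel–Cantelli lemma and A5 give
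$$\sup_C\sup_{\|x\|\le c_n}|g_{n,C}(x)-r_C(x)f(x)|=O(h_n+n^\eta b_n)=o(\gamma_n)\quad a.s.$$
The same holds for $f_n-f$. The conclusion follows from
$$|r_{n,C}-r_C|\le\big(|g_{n,C}-r_Cf|+|f_n-f|\big)/f_n.$$

*The class.* For all integers $N,l\ge1$, take the system of Theorem 3.1 with sample size $N$ and $\varepsilon=1/l$. Make the ground sets disjoint, and let $\mathcal C$ be the union of the classes. It is countable. A shattered set lies in one ground set, so the dimension is at most 2. Parts (a) and (b) together show that it equals 2.

*Part (b).* Choose $N_0<N_1<\cdots$ such that $n\le N_j$ whenever $\lfloor c_n\rfloor=j$. Choose $l_j>j$ with $1/l_j\le\varepsilon_{N_j}$. Let $(V_j,\mathcal C_j)$ be the system with parameters $(N_j,l_j)$.

Let $\xi^j_1,\dots,\xi^j_{N_j}$ be its sample, and continue this sequence with independent uniform points of $V_j$. The resulting sequence has $\tilde\rho(k)\le\varepsilon_{N_j}$ for $k<N_j$, and $\tilde\rho(k)=0$ for $k\ge N_j$. Take these sequences independent for different $j$.

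Independently of them, let $(X_t,J_t)$ be i.i.d., where $X_t$ has density $f$ and
$$P(J_t=j\mid X_t=x)=p_j(x)=\big(1-\big|\|x\|-j\big|\big)_+,\qquad j\ge0.$$
Put $Z_t=\xi_t^{J_t}$. The pairs $(X_t,Z_t)$ are identically distributed, and F1 gives $\tilde\rho(k)\le\varepsilon_k$. For $C\subset V_j$ we have $r_C=p_j|C|/|V_j|$, so A3 holds.

Given $n$, let $j=\lfloor c_n\rfloor$ and choose $x_n$ with $\|x_n\|=j$. Some $C\in\mathcal C_j$ contains $\xi^j_1,\dots,\xi^j_n$. For this set,
$$r_{n,C}(x_n)=r_{n,V_j}(x_n),\qquad r_C(x_n)\le1/l_j.$$
Part (a), applied to the disjoint sets $V_0,V_1,\dots$, shows that $r_{n,V_j}(x_n)\to1$ a.s., because $p_j(x_n)=1$. Since $D_n(\mathcal C)\le1$, this proves (b).

*Part (c).* Take the system with $N=n$ and $1/l\le\min(\varepsilon_n,\delta)$. Let the design be i.i.d. and independent of $(Z_t)$.

Under $P_0$, let $Z_1,\dots,Z_n$ be the sample of Theorem 3.1, continued with independent uniform points. For each realization of $\nu$, let the $Z_t$ be i.i.d. with law $\nu$ under $P_\nu$. All these laws satisfy the stated requirements. On the first $n$ observations, $P_0$ is the mixture of the $P_\nu$.

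Choose $C(\nu)$ carrying $\nu$. Its regression function equals 1 under $P_\nu$ and is at most $\delta$ under $P_0$. For any data, the losses of the estimator against these two targets therefore add up to at least $1-\delta$.

Integrate with respect to $P_\nu$ and then over $\nu$. The risk under $P_0$ plus the average risk under $P_\nu$ is at least $1-\delta$. So one of these laws gives risk at least $(1-\delta)/2$. ∎

**Proof of Theorem 3.3.**

For $j\ge1$ put $m=m_j=2^j$. Take $(V_j,\mathcal C_j)$ from the proof of Theorem 3.1, with sample size $m$ and $\varepsilon=\min(\varepsilon_m,m^{-3})$. Let $(\xi^{j,a}_1,\dots,\xi^{j,a}_m)$, $a\in\mathbb Z$, be copies of its sample, independent over all $(j,a)$. Define
$$Z_t^j=(\xi_i^{j,t-i})_{1\le i\le m_j},\qquad Z_t=(Z_t^j)_{j\ge1}\in\prod_jV_j^{m_j}.$$
Add an independent i.i.d. design with density $f$. The resulting sequence is strictly stationary.

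The copy $(j,a)$ contributes one coordinate at each of the times $a+1,\dots,a+m$, and none at other times. It can contribute to two sets of times at distance at least $k$ only when $k<m$. In that case the maximal correlation of its two contributions is at most $\varepsilon_m\le\varepsilon_k$. By F1, $\tilde\rho(k)\le\varepsilon_k$.

For $C\in\mathcal C_j$, let
$$C^*=\{z:\text{some coordinate of }z^j\text{ lies in }C\},$$
and let $\mathcal C_j^*$ be the class of these sets. Then $r_{C^*}\le m^{-2}$. If $C$ contains the copy $(j,0)$, then $Z_1,\dots,Z_m\in C^*$. Consequently
$$\max_{B\in\mathcal C_j^*}|r_{n,B}(x)-r_B(x)|\ge1-m_j^{-2}\qquad(n\le m_j).\tag{5.2}$$

*Part (a).* Take $\mathcal D_n=\mathcal C_j^*$, where $n\le m_j<2n$. The error bound follows from (5.2).

The trace of $C^*$ on $D$ points is determined by the trace of $C$ on at most $mD$ points. If $D$ points are shattered, F6 gives $2^D\le(mD)^2$. For $D\ge16$ we have $D^2\le2^{D/2}$, and hence $D\le4\log_2m$.

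*Part (b).* Let $\Phi=\{m_j^{-\beta}1_B:j\ge1,\ B\in\mathcal C_j^*\}$. Taking $n\le m_j<2n$ in (5.2) gives an error of at least $(2n)^{-\beta}/2\ge n^{-\beta}/4$.

For a probability $Q$, let $\bar Q_j$ be the average of the laws of the $m_j$ coordinates of $z^j$. For $C_1,C_2\in\mathcal C_j$,
$$Q(C_1^*\triangle C_2^*)\le m_j\bar Q_j(C_1\triangle C_2).$$
By F6, the class $\mathcal C_j^*$ has covering number at most $A(m_j/\epsilon)^2$. The functions with $m_j^{-\beta}\le\epsilon$ are within $\epsilon$ of zero. Summing over the other $j$ bounds the covering number of $\Phi$ by $A\epsilon^{-2-2/\beta}$, uniformly in $Q$.

*Part (c).* Using the graph distance on $V_j$, define a pseudometric on $V_j^m$ by
$$d_j(u,v)=\min_\pi\frac1m\sum_{i=1}^m\min\{1,\operatorname{dist}(u_i,v_{\pi(i)})/j\},$$
where $\pi$ runs over permutations. Declare $z$ and $w$ equivalent when $d_j(z^j,w^j)\to0$. This is a Borel equivalence relation. Its classes are disjoint, so they shatter no pair of points.

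The tuples $Z_t^j$ and $Z_{t+1}^j$ draw on $m-1$ common copies, and each copy lies in a clique. Hence
$$d_j(Z_t^j,Z_{t+1}^j)\le1/j+1/m_j.$$
The whole trajectory therefore lies in one equivalence class, for which the estimate equals 1.

On the other hand, by (5.1) a ball of radius $j\le m$ in $V_j$ has at most $m^{-3}|V_j|$ points. For every fixed $z$, a union bound over pairs of coordinates gives
$$P\big(d_j(z^j,Z_1^j)<1\big)\le1/m_j\to0.$$
Every equivalence class thus has probability zero, and its regression function is zero. ∎
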